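# Sharp Sample Thresholds for Shuffled Linear Regression via Entropy Power and Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shuffled linear regression with random features asks for an unknown row permutation shared by many measurement vectors. Spectral matching recovers it from the measurement covariance, with guarantees governed by eigenvalue gaps. We ask which property of the system really determines the number of samples needed. We answer this for rotationally invariant sensing matrices with $m$ rows and $O(m)$ columns, any i.i.d. sub-Gaussian features, and a fixed noise level. Let $P$, $N$ and $J$ be the power, entropy power and Fisher information per coordinate of one unshuffled measurement. The recoverable fraction of the permutation jumps from zero to one at $2\ln m/\ln(P/N)$ samples. For all but countably many noise levels, the threshold for exact recovery is the larger of this number and $4\ln m/\ln(PJ)$. For Gaussian features, $P$, $N$ and $1/J$ are the arithmetic, geometric and harmonic means of the covariance spectrum. For sparse features, logarithmically many samples can suffice even when the covariance is a multiple of the identity.

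## I. Introduction

In shuffled linear regression (SLR), the correspondence between the rows of a sensing matrix and the entries of the measurements has been lost. One observes

$$y_i=\Pi^\star Ax_i+\sigma\zeta_i,\qquad i=1,\dots,t,\tag{1}$$

where $A\in\mathbb R^{m\times n}$ is known, $x_i$ is a latent feature vector, $\zeta_i$ is standard Gaussian noise, and $\Pi^\star$ is an unknown permutation matrix. The model arises in record linkage, header-free sensor networks and point set registration.

Liu and Scaglione [1] treat the features as random with a known covariance. They estimate $\Pi^\star$ by matching $k$ eigenvectors of the sample covariance to their population counterparts. Their bound on the error probability, whose proof takes the eigenvectors to be Haar distributed, vanishes when $t\gg m^3k^5/\delta^2$, where $\delta$ is a spectral gap. They note that the method cannot handle a flat spectrum, and their experiments show that it gains nothing from sparse features.

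These observations raise a question about the model itself. *If the spectral gap is not the real obstacle, which property of the sensing matrix and the feature law is?* We show that three classical information quantities decide the matter. The number of samples needed for exact recovery is

$$(1+o(1))\max\left\{\frac{2}{\ln(P/N)},\ \frac{4}{\ln(PJ)}\right\}\ln m.\tag{2}$$

### A. Related Work

For $t=1$, the statistical limits of SLR were studied in [2], and sharp noise thresholds for $n=o(m)$ were found in [3]. The closest result for multiple measurements is due to Zhang, Slawski and Li [4]. For Gaussian $A$ with $m\ge2n$ and deterministic features, they show that a stable rank of order $\ln m$ permits recovery at a constant signal-to-noise ratio. Their constants do not match. With unknown features, their guarantee in this regime allows only $O(m/\ln m)$ displaced rows. Transition points are predicted by message passing in [5].

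Han, Rigollet and Stepaniants [6] determine minimax rates for Gaussian covariance alignment in Frobenius loss, up to constants. For a known covariance and squared loss of order $m$, their rate is of order $\ln m$ samples.

With known features and Gaussian $A$, model (1) becomes Gaussian database alignment [7]. An all-or-nothing transition for that problem, in dimension $t\gg\ln m$, is proved in [8]. Wang and Hu [9] study Gaussian databases related by an unknown rotation, in dimension of order $\sqrt{m\ln m}$. There a relative entropy decides almost exact recovery. Its derivative gives a converse for exact recovery, and they conjecture a matching achievability result. Our thresholds have an analogous structure, in a different model.

Several ingredients of our proofs are borrowed. The posterior is split according to the set of fixed rows in [8]. Bhattacharyya bounds and the counting of transpositions are used in [7]. Deducing overlap concentration from the free energy is a standard idea in Bayesian inference; see [10].

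### B. Our Contributions

- We prove an all-or-nothing transition and locate the exact recovery threshold, with matching constants. The permutation is unrestricted, and $n>m$ is allowed. To our knowledge, no sharp sample threshold was known for SLR at a fixed noise level with $n$ proportional to $m$, even for Gaussian features.
- The results hold for every sub-Gaussian feature law and every bounded spectrum. The proofs do not need a formula for the entropy.
- We evaluate the thresholds for Gaussian features, for orthogonal sensing matrices and for Gaussian sensing matrices.

The results are information-theoretic. Our estimators use the feature law and search over all permutations, whereas the method of [1] runs in polynomial time.

### C. Organization and Notations

Section II states the model, Section III the estimators, and Section IV the main theorems. Section V evaluates the thresholds, and Section VI concludes. Proofs are in the appendices.

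We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for the associated inner product, and $\|\cdot\|_2$ for the spectral norm. The rows of $M$ indexed by $S\subset[m]$ form $M_S$. Differential entropy is denoted by $h$. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$.

## II. Problem Formulation

In (1), $\Pi^\star$ is uniform, and $\Pi^\star$, $A$, the features and the noise are independent. The observer knows $A$, $\sigma$ and the feature law. We assume the following.

1. $A=VA_0$, where $V$ is Haar distributed on the orthogonal group and $A_0$ is deterministic. Both $\|A_0\|_2$ and $n/m$ are bounded.
2. The feature entries are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one. A feature covariance can be absorbed into $A_0$.
3. The noise level $\sigma>0$ is fixed, and the following limits exist, the second for all $s$ near $\sigma^2$:
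$$P=\sigma^2+\lim\frac{\|A_0\|^2}{m},\qquad \psi(s)=\lim\frac1m\,h(A_0x+\sqrt s\,\zeta).$$
4. $t/\ln m\to\tau\in(0,\infty)$.

**Definition 1.** The *entropy power* is $N=e^{2\psi(\sigma^2)}/(2\pi e)$. If $\psi$ is differentiable at $\sigma^2$, the *Fisher information* is $J=2\psi'(\sigma^2)$, in accordance with de Bruijn's identity.

The maximum entropy bound and the entropy power inequality [11] give

$$P\ge N\ge 1/J.\tag{3}$$

**Remark 1.** The normalized entropies in Assumption 3 are concave and locally bounded in $s$. Hence that assumption always holds along a subsequence, and $\psi$ is differentiable outside a countable set.

## III. Likelihood Matching

Let $Y=[y_1,\dots,y_t]$, and let $W=(\Pi^\star)^TY$ be the unshuffled data. Write $p$ for the density of $W$ given $A$. The posterior probability of a permutation $\Pi$ is proportional to $p(\Pi^TY)$. We consider a draw $\widetilde\Pi$ from this posterior and the maximum likelihood estimator $\widehat\Pi_{\rm ML}$. The latter minimizes the error probability.

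Two heuristics explain (2). First, a completely wrong permutation makes the data resemble white noise of power $P$. One sample separates the truth from such noise by $\frac m2\ln(P/N)$ nats, while the permutation has about $m\ln m$ nats of entropy.

Second, once nearly all rows are placed, each remaining entry can be predicted from the others with error variance $1/J$. A given transposition then beats the truth with probability about $(PJ)^{-t/2}$, and there are about $m^2/2$ transpositions.

The next section shows that these are the only two obstructions.

## IV. Performance Analysis

With the convention $1/0=\infty$, define

$$\tau_1=\frac{2}{\ln(P/N)},\qquad \tau_2=\frac{4}{\ln(PJ)}.$$

### A. Fraction of Recovered Rows

**Theorem 1 (All-or-nothing transition).** Suppose Assumptions 1–4 hold.

(a) If $\tau>\tau_1$, then $\frac1m\operatorname{tr}(\widetilde\Pi^T\Pi^\star)\to1$ in probability.

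(b) If $\tau<\tau_1$, then $\frac1m\mathbb E\operatorname{tr}(\widehat\Pi^T\Pi^\star)\to0$ for every estimator $\widehat\Pi$.

*Proof:* See Appendix B.

The likelihood does not factor over rows. The proof averages it over the rotations that fix the data, which bounds it by a Gaussian likelihood that does factor.

### B. Permutation Error Probability

**Theorem 2 (Exact recovery).** Suppose Assumptions 1–4 hold and $\psi$ is differentiable at $\sigma^2$.

(a) If $\tau>\max\{\tau_1,\tau_2\}$, then $\Pr(\widehat\Pi_{\rm ML}=\Pi^\star)\to1$.

(b) If $\tau<\max\{\tau_1,\tau_2\}$, then $\Pr(\widehat\Pi=\Pi^\star)\to0$ for every estimator $\widehat\Pi$.

*Proof:* See Appendix C.

Above this threshold, least squares or LASSO applied to $\widehat\Pi_{\rm ML}^TY$ returns w.h.p. the same output as an oracle that knows the permutation.

## V. Applications to Gaussian and Sparse Features

The following corollaries are proved in Appendix D.

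**Corollary 1 (Gaussian features).** Suppose the features are Gaussian and the empirical spectrum of $AA^T+\sigma^2I$ converges to the law of $\lambda$. Then Theorems 1 and 2 hold with

$$P=\mathbb E\lambda,\qquad N=e^{\mathbb E\ln\lambda},\qquad J=\mathbb E\lambda^{-1}.$$

Eigenvalue gaps play no role, and either term of (2) can dominate. The least-squares experiments of [1] use $m=2n$, normalized Gaussian columns and $\sigma^2=0.01$. The Marchenko–Pastur law then gives $P=0.51$, $N\approx0.087$ and $J\approx51$, so $\tau_1\approx1.13<\tau_2\approx1.23$. If instead $\lambda$ equals $1$ or $16$ with probabilities $1/4$ and $3/4$, then $\tau_1>\tau_2$. That system passes directly from no recovery to exact recovery.

**Corollary 2 (Flat spectrum).** Suppose $m=n$ and $A$ is Haar orthogonal, so that the measurement covariance is $(1+\sigma^2)I$. Then Theorems 1 and 2 hold with $P$, $N$ and $J$ equal to the variance, entropy power and Fisher information of the scalar $x+\sigma\zeta$. The thresholds are finite if and only if the feature law is not Gaussian.

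For the last case, let $I_x(\gamma)$ be the mutual information between a scalar feature $x$ and $\sqrt\gamma\,x+\zeta$.

**Corollary 3 (Gaussian sensing matrix).** Suppose $A$ has i.i.d. $\mathcal N(0,1/n)$ entries and $m/n\to\beta\in(0,\infty)$. Then Theorem 1 holds with $P=1+\sigma^2$ and

$$N=\min_{\omega>0}\ \omega\exp\left(\frac{\sigma^2}{\omega}-1+\frac2\beta I_x\Big(\frac\beta\omega\Big)\right).\tag{4}$$

If the minimizer $\omega^\star$ is unique, Theorem 2 holds with $J=1/\omega^\star$. Every non-Gaussian feature law has strictly smaller thresholds than the Gaussian law.

In particular, the Bernoulli–Gaussian features of the shuffled LASSO experiments in [1] make the permutation statistically easier to recover.

## VI. Conclusions

In SLR with random features and a rotationally invariant sensing matrix, entropy power decides when any fraction of the permutation can be found. Fisher information decides when the last errors disappear. Both thresholds are logarithmic in $m$ whenever $P>N$. We leave open exact recovery at noise levels where $\psi$ has a corner, and the number of samples needed by polynomial-time algorithms.

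## Appendix A: Definitions and Preliminary Facts

The likelihood depends on $V$ only through $A$, so we may assume $V$ is observed. A column of $W$ is $w=u+\sigma\zeta$ with $u=Ax$. We use $p$ for the density, given $V$, of any part of $W$. Let $\mu_w$ be the law of $u$ given $(V,w)$, and let $\hat u(w)$ be its mean. Set

$$z=(w-\hat u(w))/\sigma^2,\qquad \xi=u-\hat u(w).$$

The corresponding $m\times t$ matrices are $U$, $\hat U(W)$, $Z$ and $\Xi$, and $\mu_W$ is the product of the column posteriors.

Put $\Pi=\widetilde\Pi^T\Pi^\star$ and $W'=\Pi W$. Given $(V,W)$, the law of $\Pi$ is proportional to $p(\Pi W)$. Since $\widetilde\Pi$ is a posterior draw, $(V,W')$ has the same law as $(V,W)$.

A random matrix $M$ is *left invariant* if $OM$ has the law of $M$ for every orthogonal $O$. Without conditioning on $V$, the matrix $[W,Z,\Xi]$ is left invariant. This remains true if further posterior draws are appended.

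An event holds *with overwhelming probability* (w.o.p.) if, given $V$, it fails with probability at most $e^{-cm}$ for large $m$, uniformly in $V$. We write $a\simeq b$ if $|a-b|\le\epsilon m$ w.o.p. for each $\epsilon>0$. If $X\le0$ w.o.p. and $\mathbb EX^2=O(m^2)$, then $\mathbb EX_+$ is exponentially small. Hence such bounds pass to conditional expectations, with a loss of $\epsilon m$.

A vector $b$ is *sub-Gaussian* if $\mathbb Ee^{a^Tb}\le e^{C\|a\|^2}$ for all $a$. Given $V$, this holds for $u$ and $w$, for their conditional expectations, and for fixed linear combinations of these. Error terms below are uniform over subsets and permutations.

**Fact 1.** If $F(x,\zeta)$ is $C$-Lipschitz and $\mathbb EF^2\le Cm$, then $F^2\simeq\mathbb EF^2$.

*Proof:* Clipping all entries at a large constant $b$ moves $(x,\zeta)$ by at most $\epsilon\sqrt m$ w.o.p. By McDiarmid's inequality, the clipped vector lies w.o.p. within Hamming distance $\epsilon^2m/b^2$ of any given set of probability at least $1/2$. Its Euclidean distance from that set is then at most $2\epsilon\sqrt m$. So $F$ is w.o.p. within $O(\epsilon\sqrt m)$ of a constant. The bound $\mathbb EF^4=O(m^2)$ completes the proof. ∎

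Call a density on $\mathbb R^d$ a *mixture* if it is the convolution of a probability measure with $\mathcal N(0,\sigma^2I)$.

**Fact 2.** Write a mixture as $(2\pi\sigma^2)^{-d/2}e^{-f}$. Then $f\ge0$ and $\sqrt f$ is $(1/\sigma)$-Lipschitz.

*Proof:* The value $f(w)$ equals $\mathbb E[\|w-u\|^2\mid w]/(2\sigma^2)$ plus the relative entropy of the posterior of $u$ with respect to its prior. Hence $\|\nabla f\|^2\le\sigma^{-4}\mathbb E[\|w-u\|^2\mid w]\le2f/\sigma^2$. ∎

**Fact 3.** Let $(a_k,b_k)$, $k\le t$, be independent pairs of sub-Gaussian vectors in $\mathbb R^m$. The off-diagonal part of $[a_k^Tb_l]$ has spectral norm $\simeq0$.

*Proof:* We use decoupling [12]. For unit vectors $\alpha,\alpha'$, the sum $\sum_{k\ne l}\alpha_k\alpha'_la_k^Tb_l$ is four times the average, over $T\subset[t]$, of
$$\Big(\sum_{k\in T}\alpha_ka_k\Big)^T\Big(\sum_{l\notin T}\alpha'_lb_l\Big).$$
This is an inner product of independent sub-Gaussian vectors, so it is $\simeq0$. A union bound over $T$ and over $1/4$-nets for $\alpha,\alpha'$ costs $e^{O(t)}$. ∎

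**Fact 4.** Let $M$ be left invariant with $O(t)$ columns. Suppose $\|M^TM/m-R_0^TR_0\|_2\to0$ in probability, where $R_0$ and $R_0^{-1}$ are bounded. Then $M=GR$ with $G$ standard Gaussian and $\|R-R_0\|_2\to0$ in probability. Moreover, $G$ and $R$ are functions of $M$ and independent randomness.

*Proof:* Take the polar decomposition $MR_0^{-1}=QB$, completing $Q$ at random if necessary. Then $Q$ is a uniform orthonormal frame. For an independent Wishart matrix $H$ with $m$ degrees of freedom, set $G=QH^{1/2}$ and $R=H^{-1/2}BR_0$. ∎

## Appendix B: Proof of Theorem 1

Let $q$ be the density of i.i.d. $\mathcal N(0,P)$ entries. Put $L=p/q$, $D=\frac12\ln(P/N)$ and $r=m^{-1/3}$. Facts 1, 3 and 4 give $W=GR$ with $\|R-\sqrt PI\|_2\to0$ in probability.

**Lemma 1.** W.h.p., for all $T\subset[m]$,

$$-\ln q(W_T)=\tfrac12|T|t\ln(2\pi eP)+o(mt),\qquad \ln L(W_T)\le|T|tD+o(mt).$$

The second relation is an equality for $T=[m]$.

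*Proof:* Chi-square tails and a union bound give $\|G_T\|^2=|T|t+o(mt)$ for all $T$. This proves the first relation.

Let $H_T(V)$ be the entropy of $w_T$ for the realized $V$, defined also for non-orthogonal $V$. Its derivative in a direction $E$ is $-\mathbb E\langle\nabla\ln p(w_T),(EA_0x)_T\rangle$. The score has second moment at most $m/\sigma^2$, so $H_T$ is $C\sqrt m$-Lipschitz (compare [13]).

A $1$-Lipschitz function on $SO(m)$ deviates from its mean by $a$ with probability at most $2e^{-cma^2}$ [14]. Since $H_T$ is unchanged when a row of $V$ changes sign, it follows that $\Pr(|H_T-\mathbb EH_T|>\epsilon m)\le2e^{-c\epsilon^2m^2}$.

Han's inequality [11] says that the average of $H_T/|T|$ over sets of a given size is at least $H_{[m]}/m$. Also, $\mathbb EH_T$ depends only on $|T|$. Thus w.h.p. $H_T\ge|T|\psi(\sigma^2)-o(m)$ for all $T$.

By Facts 1 and 2, $-\ln p(w_T)\simeq H_T$. Given $V$, more than $\epsilon t$ columns deviate by $\epsilon m$ with probability at most $2^te^{-c(\epsilon)mt}=o(2^{-m})$. Every column satisfies $\ln p(w_T)\le Cm$. Hence $\ln p(W_T)\le-|T|t\psi(\sigma^2)+o(mt)$ for all $T$. For $T=[m]$, w.h.p. no column deviates, which gives equality. ∎

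**Lemma 2.** Let $m/\ln m\le d\le m$, and let $\varphi$ be a left invariant mixture on $\mathbb R^{d\times t}$. Uniformly in $\varphi$ and in $\|B\|^2\le Cmt$,

$$\ln\varphi(B)\le-\tfrac{dt}2\ln(2\pi e)-\tfrac d2\ln\det\big(B^TB/d+r^2I\big)+o(m).$$

*Proof:* Let $f$ be as in Fact 2. If $f(B)>m^{1.1}$ the claim is immediate, so assume otherwise.

Let $\mathcal K$ be the set of $d\times t$ matrices with all singular values in $\sqrt d\,[1-r,1+r]$. Its standard Gaussian measure is at least $1/2$, and the Gaussian density on it is at most $(2\pi)^{-dt/2}e^{-dt(1-r)^2/2}$. Therefore $\ln\operatorname{vol}\mathcal K\ge\frac{dt}2\ln(2\pi e)-o(m)$.

Put $\Gamma=B^TB/d+r^2I$. A matrix in $\mathcal K$ equals $\sqrt d\,Q+E$, with $Q$ an orthonormal frame and $\|E\|_2\le r\sqrt d$. After right multiplication by $\Gamma^{1/2}$, it is within $O(r\sqrt{mt})$ of $Q(B^TB)^{1/2}$, which is a rotation of $B$. By invariance and Fact 2, $f\le f(B)+o(m)$ on $\mathcal K\Gamma^{1/2}$. Integrating $\varphi$ over this set gives
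$$1\ge\varphi(B)\,e^{-o(m)}\operatorname{vol}(\mathcal K)\det(\Gamma)^{d/2}.\qquad∎$$

For $S\subset[m]$ with $s=|S|$, let $\mathcal D_S$ be the set of permutations that move exactly the rows in $S$. For $\Pi_0\in\mathcal D_S$, let $B$ be the component of $\Pi_0G_S$ orthogonal to the column space of $G_S$. Define $\Gamma_{\Pi_0}(G)=B^TB/(s-t)$.

**Lemma 3.** Fix $a>0$. W.h.p., for all $S$ with $s\ge m/\sqrt{\ln m}$, the matrix $G_S$ has full column rank and

$$\sum_{\Pi_0\in\mathcal D_S}\det\big(\Gamma_{\Pi_0}(G)+ar^2I\big)^{-s/2}\le m^se^{o(mt)}.$$

*Proof:* W.h.p. $\|G\|_2\le2\sqrt m$, and every such $G_S$ has smallest singular value at least $1$. The second claim follows from $\Pr(\|G_Sb\|\le2)\le(C/s)^{s/2}$ for unit $b$, by a union bound over $S$ and a net of size $m^{O(t)}$.

Let $\Theta$ consist of the pairs $\theta=(M,\Sigma)$ of $t\times t$ matrices with $\|M\|_2\le m$ and $m^{-1}I\preceq\Sigma\preceq mI$. Let $g_i$ be the rows of $G$. For a set $F$ of directed edges on $[m]$, define the product of density ratios

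$$k_\theta(F)=\prod_{(i,j)\in F}\frac{\mathcal N(g_j;M^Tg_i,\Sigma)}{\mathcal N(g_j;0,I)}.$$

Identify $\Pi_0$ with the edges $(i,j)$, $i\in S$, for which $[\Pi_0]_{ij}=1$. Take $M$ to be the least-squares coefficient of $\Pi_0G_S$ on $G_S$, and take $\Sigma=\Gamma_{\Pi_0}(G)+ar^2I$. Then $\theta\in\Theta$ and

$$\ln k_\theta(\Pi_0)\ge-\tfrac s2\ln\det\Sigma-\tfrac{st}2+\tfrac12\|G_S\|^2=-\tfrac s2\ln\det\Sigma-o(mt).\tag{5}$$

The left side is $m^{O(1)}$-Lipschitz in $\theta$. So (5) also holds with some $\theta$ on the left taken from a deterministic net $\Theta_0$ of size $m^{O(t^2)}$.

If $F$ is a union of vertex-disjoint directed paths, then $\mathbb Ek_\theta(F)=1$, by integrating out terminal vertices one at a time. Let $\Phi_j(\theta)$ be the sum of $k_\theta(F)$ over all such $F$ with $j$ edges. There are at most $2^mm^j$ terms. By Markov's inequality, w.h.p. $\Phi_j(\theta)\le3^mm^j$ for all $j$ and all $\theta\in\Theta_0$.

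Now select one edge from each cycle of $\Pi_0$ in $S$. The selected edges form disjoint paths, and so do the remaining edges. The two sets together determine $\Pi_0$. Hence

$$\sum_{\Pi_0\in\mathcal D_S}k_\theta(\Pi_0)\le\sum_{j=1}^s\Phi_j(\theta)\Phi_{s-j}(\theta)\le9^mm^{s+1}.$$

Summing over $\Theta_0$ and using (5) proves the lemma. ∎

**The main estimate.** Let $\mathcal Z_S=\sum_{\Pi_0\in\mathcal D_S}L(\Pi_0W)$. We claim that w.h.p., for all $S$,

$$\ln\mathcal Z_S\le(m-s)tD+s\ln m+o(mt).\tag{6}$$

Put $T=[m]\setminus S$, and let $\varphi_V$ be the conditional density of $W_S$ given $(V,W_T)$. It is a mixture, and

$$\mathcal Z_S=\frac{L(W_T)}{q(W_S)}\sum_{\Pi_0\in\mathcal D_S}\varphi_V(\Pi_0W_S).\tag{7}$$

If $s<m/\sqrt{\ln m}$, then $\varphi_V\le(2\pi\sigma^2)^{-st/2}=e^{o(mt)}$, and Lemma 1 gives (6).

For larger $s$, consider the mixture $\bar\varphi=\mathbb E[\varphi_V\mid W]$. Let $O$ be an orthogonal map of the coordinates in $S$ with $OW_S=W_S$. Given $W$, the matrices $OV$ and $V$ have the same law, and $\varphi_{OV}(OB)=\varphi_V(B)$. Thus $\bar\varphi$ is invariant under every such $O$.

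Split the argument of $\bar\varphi$ into its components inside and orthogonal to the column space of $W_S$. Then $\bar\varphi$ is at most $(2\pi\sigma^2)^{-t^2/2}$ times the marginal density of the orthogonal component. Lemma 2 applies to that marginal with $d=s-t$. Moreover, w.h.p. $\det(R)^2=P^te^{o(t)}$ and

$$\Gamma_{\Pi_0}(W)+r^2I\succeq R^T\Big(\Gamma_{\Pi_0}(G)+\frac{r^2}{2P}I\Big)R.$$

Replacing the exponent $d$ by $s$ costs $e^{O(t^2\ln m)}$. Lemmas 1–3 therefore give

$$\sum_{\Pi_0\in\mathcal D_S}\bar\varphi(\Pi_0W_S)\le(2\pi eP)^{-st/2}m^se^{o(mt)}=q(W_S)\,m^se^{o(mt)}.$$

By Markov's inequality given $W$, w.h.p. the sum in (7) is at most $3^m$ times this sum for all $S$. Lemma 1 now yields (6).

**Conclusion.** Let $\mathcal Z=\sum_S\mathcal Z_S$. Given $(V,W)$, the probability that $\Pi\in\mathcal D_S$ is $\mathcal Z_S/\mathcal Z$.

If $\tau>\tau_1$, use $\mathcal Z\ge L(W)$. By (6) and Lemma 1,
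$$\ln(\mathcal Z_S/\mathcal Z)\le-s(tD-\ln m)+o(mt).$$
Summing over the at most $2^m$ sets with $s\ge\epsilon m$ proves (a).

If $\tau<\tau_1$, note that $\mathcal Z/m!$ is the likelihood ratio of the law of $Y$ given $V$ with respect to $q$. Hence $\Pr(\mathcal Z\le e^{-m}m!)\le e^{-m}$. So w.h.p.
$$\ln(\mathcal Z_S/\mathcal Z)\le-(m-s)(\ln m-tD)+o(mt),$$
which gives $\mathbb E\operatorname{tr}\Pi=o(m)$. For any estimator, the Cauchy–Schwarz inequality gives

$$\mathbb E\operatorname{tr}(\widehat\Pi^T\Pi^\star)\le\big(m\,\mathbb E\|\mathbb E[\Pi^\star\mid V,Y]\|^2\big)^{1/2}=(m\,\mathbb E\operatorname{tr}\Pi)^{1/2}=o(m).$$

This proves (b). ∎

## Appendix C: Proof of Theorem 2

The case $\tau<\tau_1$ follows from Theorem 1. We may therefore assume $P>N$, so that $\kappa=PJ>1$ by (3). Put $v=\sigma^2-\sigma^4J$.

### Geometry of the posterior

**Lemma 4.** Let $u'$ be a further independent draw from $\mu_w$, and let $\xi'=u'-\hat u(w)$. Then $\|u-u'\|^2\simeq2vm$. The Gram matrix of $(w,z,\xi,\xi')$ is entrywise $\simeq m\Omega$, where

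$$\Omega=\begin{pmatrix}P&1\\1&J\end{pmatrix}\oplus vI_2.$$

The Gram matrix of $[W,Z,\Xi,\Xi']$ is w.h.p. within $o(m)$ of $m\,\Omega\otimes I_t$ in spectral norm.

*Proof:* Let $\nu$ be the law of $u$ given $V$. For $a$ near $a_0=1/\sigma$, set

$$H(a)=\tfrac12\|a(u-u')+\zeta\|^2,\qquad F(a)=-\ln\int e^{-H(a)}\,\nu(du').$$

Facts 1 and 2, at noise variance $a^{-2}$, give $F(a)\simeq m\phi(a)$, where $\phi(a)=\psi(a^{-2})+\ln(a/\sqrt{2\pi})$. Note that $\phi'(a_0)=a_0v$.

Since $(u',w)$ has the law of $(u,w)$, we have $H(a_0)\simeq m/2\simeq\|\zeta\|^2/2$. For fixed small $b$, it follows that

$$H(a_0+b)-H(a_0)=\frac b{a_0}\Big(H(a_0)-\frac{\|\zeta\|^2}2\Big)+\frac{b(a_0+b)}2\|u-u'\|^2\simeq\frac{b(a_0+b)}2\|u-u'\|^2.$$

The average of $e^{H(a_0)-H(a_0+b)}$ over $u'\sim\mu_w$ equals $e^{F(a_0)-F(a_0+b)}$. Markov's inequality therefore shows that, for each $\epsilon>0$, w.o.p.

$$\tfrac12b(a_0+b)\|u-u'\|^2\ge m\big(\phi(a_0+b)-\phi(a_0)-\epsilon\big).$$

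Taking small $b$ of both signs, with $\epsilon\ll|b|$, gives $\|u-u'\|^2\simeq2vm$.

Next, $\|w\|^2\simeq Pm$ and $\|u\|^2\simeq w^Tu\simeq(P-\sigma^2)m$, and the same holds for $u'$. Hence $u^Tu'\simeq(P-\sigma^2-v)m$. Taking conditional expectations gives
$$w^T\hat u\simeq(P-\sigma^2)m,\qquad u^T\hat u\simeq\|\hat u\|^2\simeq(P-\sigma^2-v)m.$$
These relations determine $\Omega$. Fact 3 gives the last assertion. ∎

**Lemma 5.** For each $\eta>0$ there is $\delta>0$ such that w.h.p., for all $T$ with $|T|\ge(1-\delta)m$,

$$\|W-\mathbb E[W\mid V,W_T]\|_2+\|\hat U(W)-\mathbb E[\hat U(W)\mid V,W_T]\|_2\le\eta\sqrt m.$$

*Proof:* Fix $V$, $T$ and $\epsilon\in(0,1)$. Let $\tilde w$ be a conditionally independent copy of $w$ given $w_T$. Draw $u\sim\mu_w$ and $\tilde u\sim\mu_{\tilde w}$ independently. With $f$ as in Fact 2, consider the event

$$\|w-\tilde w\|\le\gamma\sqrt m,\qquad f(w)\le Cm,\qquad \|\tilde w-\tilde u\|\le2\sigma\sqrt m.$$

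For any $\gamma\in(0,1)$, it holds w.o.p. once $\delta$ is small, because $w-\tilde w$ is sub-Gaussian and supported on at most $\delta m$ fixed coordinates. On this event, Fact 2 gives

$$\frac{d\mu_{\tilde w}}{d\mu_w}(\tilde u)=\exp\Big(f(\tilde w)-f(w)+\frac{\|w-\tilde u\|^2-\|\tilde w-\tilde u\|^2}{2\sigma^2}\Big)\le e^{C\gamma m}.$$

By Lemma 4, $\Pr(\|u-u'\|^2>(2v+\epsilon)m)\le e^{-c_1m}$. Choose $\gamma\le\epsilon$ with $C\gamma<c_1$. A change of measure then shows that $\|u-\tilde u\|^2\le(2v+\epsilon)m$ w.o.p.

Both posteriors have total variance $\simeq vm$. Subtracting these two variances from $\mathbb E[\|u-\tilde u\|^2\mid w,\tilde w]$ gives $\|\hat u(w)-\hat u(\tilde w)\|^2\le4\epsilon m$ w.o.p.

Averaging over $\tilde w$, we find that each column of the two matrices in the lemma has squared norm at most $5\epsilon m$ w.o.p. By Fact 3, their squared spectral norms are at most $6\epsilon m$, except with probability $e^{-cm}$. The constant $c$ is the same for all admissible $T$. Take $\epsilon\le\eta^2/24$, and decrease $\delta$ until there are at most $e^{cm/2}$ such sets. ∎

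### A Gaussian surrogate for the log-likelihood

Let $M=[W,Z]$. By Lemma 4 and Fact 4, $M=GR$, where now $G=[G_1,G_2]$ has $2t$ columns and

$$\|R-R_0\|_2\to0\ \text{ in probability},\qquad R_0=\frac1{\sqrt P}\begin{pmatrix}P&1\\0&\sqrt{\kappa-1}\end{pmatrix}\otimes I_t.$$

Fix $\Pi_0\in\mathcal D_S$, and put $\Delta=(\Pi_0-I)W$. Expanding the Gaussian noise density shows that, for any set $\mathcal G$ determined by $(V,W)$,

$$\frac{p(\Pi_0W)}{p(W)}\mu_{\Pi_0W}(\mathcal G)=e^{\ell-v\|\Delta\|^2/(2\sigma^4)}\,\mathbb E\big[\mathbb 1_{U\in\mathcal G}\,e^{\langle\Delta,\Xi\rangle/\sigma^2}\mid V,W\big],\tag{8}$$

where $\ell=-\langle\Delta,Z\rangle-\frac J2\|\Delta\|^2$.

Let $E=(\Pi_0-I)G_1$, so that $\langle E,G_1\rangle=-\|E\|^2/2$. Replacing $R$ by $R_0$ turns $\ell$ into

$$\ell_0=-\tfrac{\kappa-1}2\|E\|^2-\sqrt{\kappa-1}\,\langle E,G_2\rangle.$$

If $\|R-R_0\|_2\le\eta\le1$, then $|\ell-\ell_0|\le C\eta\|G_S\|^2$.

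The eigenvalues $b_j$ of $\frac14(\Pi_0-I)^T(\Pi_0-I)$ lie in $[0,1]$ and sum to $s/2$. Integrate over $G_2$ and then over $G_1$, and use $1+cb_j\ge(1+c)^{b_j}$. For $\theta\in[0,1]$ this gives

$$\mathbb Ee^{\theta\ell_0}=\prod_j\big(1+4\theta(1-\theta)(\kappa-1)b_j\big)^{-t/2}\le\big(1+4\theta(1-\theta)(\kappa-1)\big)^{-st/4},\tag{9}$$

with equality for a transposition.

### Proof of part (a)

Fix a small $\eta>0$. Let $\mathcal G$ be the set of matrices $U'$ for which the Gram matrix of $[M,U'-\hat U(W)]$ is within $\eta m$, in spectral norm, of the corresponding block of $m\,\Omega\otimes I_t$.

Draw $U'\sim\mu_{W'}$. Then $(V,W',U')$ has the law of $(V,W,U)$, so Lemmas 4 and 5 apply to it. By Theorem 1, $W$ and $W'$ agree on $m-o(m)$ rows w.h.p. Apply Lemma 5 to both, with $T$ the set of these rows. It shows that $W-W'$ and $\hat U(W)-\hat U(W')$ have spectral norm $o(\sqrt m)$. Hence $U'\in\mathcal G$ w.h.p.

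The probability of $\{\Pi=\Pi_0,\ U'\in\mathcal G\}$ given $(V,W)$ is at most the left side of (8). We average (8) conditionally on $M$. Given $M$ and the Gram matrix of $[M,\Xi]$, left invariance gives

$$\Xi=MB+Q\Gamma^{1/2},\tag{10}$$

where $B$ and $\Gamma$ are fixed and $Q$ is a uniform orthonormal $t$-frame orthogonal to $M$. The event $U\in\mathcal G$ is determined by this Gram matrix. It implies $\|B\|_2\le C\eta$ and $\Gamma\preceq(v+\eta)mI$. Since $\Delta$ is supported on $S$, we then have $|\langle\Delta,MB\rangle|\le C\eta\|M_S\|^2$.

A standard Gaussian $d\times t$ matrix has conditional mean $bQ$ given its polar factor $Q$, with $b\ge\sqrt d-\sqrt t$. By Jensen's inequality, $\mathbb Ee^{\langle H,Q\rangle}\le e^{\|H\|^2/(2b^2)}$ for every fixed $H$. With $d=m-2t$, this yields

$$\mathbb E_Q\,e^{\langle\Delta,Q\Gamma^{1/2}\rangle/\sigma^2}\le e^{(v+2\eta)\|\Delta\|^2/(2\sigma^4)}.$$

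Consequently, on the event $\|R-R_0\|_2\le\eta$,

$$\Pr(\Pi=\Pi_0,\ U'\in\mathcal G\mid M,G)\le\min\{1,e^{\ell_0+C\eta\|G_S\|^2}\}\le e^{\ell_0/2+C\eta\|G_S\|^2}.$$

Apply Hölder's inequality with exponents $1/(1-\sqrt\eta)$ and $1/\sqrt\eta$, followed by (9). The last expression has expectation at most $\kappa^{-st/4}e^{C\sqrt\eta\,st}$. At most $m^s$ permutations move $s$ rows, so

$$\Pr(\Pi\ne I)\le o(1)+\sum_{s\ge2}\big(m\,\kappa^{-t/4}e^{C\sqrt\eta\,t}\big)^s.$$

Since $\tau\ln\kappa>4$, this tends to zero for small $\eta$. Thus $\widetilde\Pi=\Pi^\star$ w.h.p., and $\widehat\Pi_{\rm ML}$ does at least as well. ∎

### Proof of part (b)

It remains to treat $\tau\ln\kappa<4$. We show that w.h.p. some transposition has larger likelihood than the truth.

*Step 1: A transposition with large $\ell_0$.* For the transposition $(i\,j)$, $\ell_0$ is a symmetric function of the rows $g_i,g_j$ of $G$. It is a sum of $t$ i.i.d. terms with cumulant generating function
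$$\Lambda(\theta)=-\tfrac12\ln\big(1+4\theta(1-\theta)(\kappa-1)\big).$$

Tilt the law of $(g_i,g_j)$ by the density $\rho=e^{\theta\ell_0-t\Lambda(\theta)}$, and let $\rho_1$ be the density of either marginal relative to the standard Gaussian. The tilted law has relative entropy $tK$, where $K=\theta\Lambda'(\theta)-\Lambda(\theta)$. By superadditivity relative to a product measure, each marginal has relative entropy at most $tK/2$. At $\theta=1/2$ we have $K=\frac12\ln\kappa$. Fix $\theta$ slightly above $1/2$, so that $\tau K<2$ and $c_0=\Lambda'(\theta)/2>0$.

Let $\mathcal E_{ij}$ be the event that all of the following hold:

- $\ell_0\ge c_0t$ and $|\ln\rho-Kt|\le\epsilon t$;
- $\ln\rho_1(g_i)$ and $\ln\rho_1(g_j)$ are at most $(K/2+\epsilon)t$;
- the fourth powers of the entries of $g_i$ and $g_j$ sum to at most $Ct$.

By the law of large numbers, its tilted probability tends to one. Under the original law, therefore,

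$$\Pr(\mathcal E_{ij})\ge\tfrac12e^{-(K+\epsilon)t},\qquad\Pr(\mathcal E_{ij}\mid g_i)\le e^{-(K/2-2\epsilon)t}.$$

Events on disjoint pairs are independent. For the number of events that occur, the ratio of the variance to the squared mean is thus

$$O\big(m^{-2}e^{(K+\epsilon)t}+m^{-1}e^{(K/2+3\epsilon)t}\big),$$

which tends to zero for small $\epsilon$. So w.h.p. some $\mathcal E_{ij}$ occurs. Select the first such pair, and let $\Pi_0$ be its transposition. Then $\ell\ge c_0t-o(t)$ w.h.p.

*Step 2: The true likelihood ratio.* Write $\Pi_0=I-2aa^T$ with $a$ a unit vector supported on $\{i,j\}$. Then $\Delta=a\alpha^T$ with $\alpha=-2W^Ta$. By (8),

$$\ln\frac{p(\Pi_0W)}{p(W)}=\ell+\sum_{k=1}^t\varepsilon_k,\qquad \varepsilon_k=\ln\mathbb E\big[e^{\alpha_ka^T\xi_k/\sigma^2}\mid V,W,G\big]-\frac{v\alpha_k^2}{2\sigma^4}.$$

Jensen's inequality gives $\varepsilon_k\ge-C\alpha_k^2$.

The vector $a$ depends only on $M$ and independent randomness. We may therefore apply the decomposition (10) to $[\Xi,\Xi']$ with $a$ held fixed. By Lemma 4, $\|B\|_2=o(1)$ w.h.p. Since $\|a^TM\|=O(\sqrt t)$, we get $\|a^TMB\|=o(\sqrt t)$. The projection of $a$ onto the columns of $M$ has squared norm $O(t/m)$. The components of $\xi_k,\xi_k'$ orthogonal to $M$ are a uniformly rotated pair with Gram matrix $vmI_2+o(m)$.

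It follows that, for an independent uniform index $k\in[t]$, the pair $(a^T\xi_k,a^T\xi'_k)$ converges in law to $\mathcal N(0,vI_2)$. Its two entries are i.i.d. given $(V,W,G,k)$. Computing the first two moments of the conditional mean of a bounded continuous function shows that the conditional law of $a^T\xi_k$ converges weakly, in probability, to $\mathcal N(0,v)$.

Fix $b>0$. Truncating the exponential in $\varepsilon_k$ shows that $\min\{\varepsilon_k,0\}\mathbb 1_{|\alpha_k|\le b}\to0$ in probability. This variable is bounded, so w.h.p. $\sum_{|\alpha_k|\le b}\varepsilon_k\ge-o(t)$.

Finally, $\alpha$ is within $o(\sqrt t)$ of $-2\sqrt PG_1^Ta$, whose entries have fourth powers summing to $O(t)$. Hence $\sum_{|\alpha_k|>b}\alpha_k^2\le Ct/b^2+o(t)$. Altogether, w.h.p.

$$\ln\frac{p(\Pi_0W)}{p(W)}\ge c_0t-\frac{Ct}{b^2}-o(t),$$

which is positive for large $b$. Thus $\widehat\Pi_{\rm ML}$ fails w.h.p., and so does every estimator. ∎

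## Appendix D: Proofs of Corollaries 1–3

For Corollary 1, $\psi(s)=\frac12\mathbb E\ln\big(2\pi e(\lambda-\sigma^2+s)\big)$. For Corollary 2, $\psi(s)$ is the entropy of the scalar $x+\sqrt s\,\zeta$. Both functions are differentiable. In the second case, $P=N$ holds exactly when $x+\sigma\zeta$ is Gaussian, that is, when $x$ is Gaussian.

For Corollary 3 we use the replica formula, proved in [15], [16]:

$$\lim\frac1nI(x;Ax+\sigma\zeta\mid A)=\min_{\omega\ge\sigma^2}\Big\{I_x\Big(\frac\beta\omega\Big)+\frac\beta2\Big(\ln\frac\omega{\sigma^2}-1+\frac{\sigma^2}\omega\Big)\Big\}.$$

The expression in braces decreases on $(0,\sigma^2]$, so the constraint can be relaxed to $\omega>0$.

Write $A=VA_0$ with $A_0$ an independent Gaussian matrix. As in Lemma 1, the entropy is $C\sqrt m$-Lipschitz in $A_0$. Gaussian concentration, the Borel–Cantelli lemma and monotonicity in $s$ show that Assumptions 1 and 3 hold for almost every sequence $A_0$, with

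$$\psi(s)=\min_{\omega>0}\Big\{\frac1\beta I_x\Big(\frac\beta\omega\Big)+\frac12\ln(2\pi\omega)+\frac s{2\omega}\Big\}.$$

This gives (4). If the minimizer is unique, the envelope theorem gives $\psi'(\sigma^2)=1/(2\omega^\star)$.

For a non-Gaussian law and $\gamma>0$, we have $I_x(\gamma)<\frac12\ln(1+\gamma)$, so $N$ is strictly below its Gaussian value. Also, $2I_x'(\gamma)$ is the minimum mean-square error of the scalar channel, which is strictly less than $1/(1+\gamma)$. Stationarity gives
$$\omega^\star=\sigma^2+2I_x'(\beta/\omega^\star)<\sigma^2+\frac{\omega^\star}{\omega^\star+\beta}.$$
The Gaussian minimizer is the unique positive solution of the corresponding equality, so $\omega^\star$ is smaller than it. Both thresholds therefore strictly decrease. ∎
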